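\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks[4]

\title{Viscoelastic Creep of Three-Layer Neural Networks Trained with Gradient Descent for the Deep Ritz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks are often used to solve partial differential equations by minimizing a sampled energy, and a wide network can overfit such an energy. In this work we ask which equation the network solves while this is happening. We consider the three-layer tanh networks of Jiao, Lai and Wang, whose inner parameters are initialized uniformly on $[-B,B]$. They are trained by projected or plain gradient descent on $n$ fixed samples of the Ritz energy of $-\Delta u+wu=f$. For $n^{1/(2d)}\ll B\ll n^{1/2}$ we prove that, on the time scale $n/B^2$, the iterates converge in $H^1$ to the solution of a Maxwell viscoelastic system with an explicit relaxation tensor. The network first reaches the solution of the elliptic equation and then creeps toward $f/w$. Its gradient at the samples converges to the stress of the system, which differs from the gradient of the limit. This gives a sharp stopping criterion. The exponent $1/(2d)$ is also sharp: below it there is no creep in polynomial time.
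\end{abstract}

\section{Introduction}

Deep learning has become a common tool for the numerical solution of partial differential equations (PDEs). In the deep Ritz method (DRM) \cite{EY}, a neural network is inserted into the variational formulation of an elliptic problem, the integrals are replaced by sample averages, and the resulting loss is minimized by a gradient method.

Most of the theory concerns conditions under which this procedure succeeds. \cite{Duan,LLW,Lu} estimate the approximation and generalization errors of empirical minimizers. Jiao, Lai and Wang \cite{JLW} also account for training. They take a sum of $A$ small three-layer tanh networks, draw the inner parameters uniformly from an interval $[-B,B]$ that grows with the sample size $n$, and run projected gradient descent (PGD) with an $\ell^1$ constraint on the outer layer. \cite{DRMrev} treats deeper subnetworks with the same kind of initialization; see also \cite{survey}. In these works the constraints are tight enough to keep the sampled energy uniformly close to the true one.

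It is also known that the method can fail. In the experiments of \cite{Rivera,TP}, a network trained on fixed quadrature points flattens at those points, and its loss falls below the minimum of the true energy. These observations do not say when the failure starts, or whether the iterates then follow any law. We therefore ask: \emph{if the outer constraint in \cite{JLW} is loosened or removed, which equation does the trained network solve?} The answer depends on the growing initialization interval, which is a distinctive feature of their algorithm.

\subsection{Main Results}

We first give an informal statement. The precise versions are Theorems \ref{main} and \ref{long}. After $T$ steps of size $\eta$, we call $t=A\eta T$ the training time.

\begin{theorem}[informal version]
Consider $-\Delta u+wu=f$ in $\Omega\subset\R^d$, $d\ge2$, with $u+\beta\,\partial u/\partial\nu=g$ on $\partial\Omega$. Let $n^{1/(2d)}\ll B\ll n^{1/2}$ and $A\ge n^4$. Let the step size be small and the outer constraint be loose or absent. If $t\to\infty$ and $tB^2/n\to\tau<\infty$, then the trained network converges in $H^1(\Omega)$, in probability, to $U(\tau)$, where
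\begin{align*}
-\operatorname{div}P+wU&=f,&\partial_\tau P+M(x)P&=\nabla\partial_\tau U&&\text{in }\Omega,
\end{align*}
$U+\beta P\cdot\nu=g$ on $\partial\Omega$, and $P(0)=\nabla U(0)$. The positive definite matrix $M(x)$ is given by \eqref{M}. The function $U(0)$ is the solution of the elliptic problem, and $U(\tau)\to f/w$ in $L^2(\Omega)$ as $\tau\to\infty$.
\end{theorem}

The second equation is Maxwell's law for a viscoelastic material with displacement $U$ and stress $P$. The Ritz energy describes an elastic membrane. Under training, the sampled energy behaves as a membrane that slowly yields to a constant load, a behavior known in mechanics as creep.

\subsection{Our Contributions}

\begin{enumerate}
\item We derive the evolution equation that governs overfitting of these networks. To our knowledge no such equation was known for DRM. The result holds for finite networks, discrete steps and training of all layers, and the data $f,g$ need only be square integrable.

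\item We obtain a necessary and sufficient stopping criterion. In the setting above, if the solution is not constant, training is consistent exactly when $\tau=0$. For small $\tau$ the limiting $H^1$ error is of exact order $\tau$. The case $\tau=0$ includes consistency of gradient descent without projection, an algorithm left for future work in \cite{JLW}.

\item We show that the scale $B=n^{1/(2d)}$ separates two kinds of long-time behavior. For example, keep all hyperparameters of \cite{JLW} and only enlarge the outer radius to $n^{9/20}$. Then the output converges to the solution for $2\le d\le7$, and to $f/w$ for $d\ge8$.
\end{enumerate}

The mechanism is as follows. A neuron in the second hidden layer changes sign across a layer of thickness about $B^{-2}$. Its gradient therefore has mean square of order $B^2$, while any fixed $N$-dimensional space of vector fields captures only $O(N^{1/d})$ of this amount (Lemmas \ref{diag} and \ref{spread}). When $B^2\gg n^{1/d}$, each sample can lower the gradient at its own location along directions that the other samples do not detect. This acts as a dashpot in series with the elastic term.

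\subsection{Related Works}

Langer \cite{Langer} proves that minimizers of the sampled Ritz energy are non-unique and can be arbitrarily far from the solution. That result does not determine which functions a training algorithm produces.

In regression, it is known that many weak features act as an implicit ridge penalty \cite{BLLT,MMM}, and that spiky kernels have this effect in fixed dimension \cite{Haas}. \cite{GMY} describes the corresponding stages of kernel gradient flow in high dimension. The result closest to ours is due to Shamir \cite{Shamir}. He shows that in misspecified linear regression, with a fixed number of strong features and nearly orthogonal weak ones, the minimum norm interpolant converges to a reweighted least squares solution. Our bias has the same origin. However, we determine the whole trajectory, the strong features fill an infinite-dimensional space, the implicit penalty is a degenerate matrix, and the required structure is proved for the network instead of being assumed.

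We borrow three techniques: leave-one-out comparison, which is used for gradient descent in \cite{PWT}; Monte Carlo approximation by random features \cite{RR}; and comparison with a linear model, as in lazy training \cite{COB}.

\subsection{Organization of This Paper}

Section 2 describes the method, and Section 3 introduces the creep system and some standard tools. Section 4 decomposes the error. Sections 5 to 7 treat approximation, generalization and optimization. Section 8 contains the main theorems, and Section 9 concludes.

\section{Deep Ritz Method}

Let $d\ge2$ and let $\Omega\subset(0,1)^d$ be convex and open with smooth boundary. We consider
\begin{equation}\label{pde}
-\Delta u+wu=f\ \text{ in }\Omega,\qquad u+\beta\frac{\partial u}{\partial\nu}=g\ \text{ on }\partial\Omega,
\end{equation}
where $f\in L^2(\Omega)$, $g\in L^2(\partial\Omega)$, $w$ is measurable with $0<c_w\le w\le C_w$, and $\beta\in(0,\infty]$ is fixed. The value $\beta=\infty$, with $1/\beta=0$, stands for the homogeneous Neumann condition. The weak solution $u_R$ minimizes
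\begin{equation*}
L(u)=\int_\Omega\Big(\frac12|\nabla u|^2+\frac12wu^2-fu\Big)dx+\frac1\beta\int_{\partial\Omega}\Big(\frac12u^2-gu\Big)ds
\end{equation*}
over $H^1(\Omega)$. Let $Z_i=(X_i,X_i')$, $i=1,\dots,n$, be independent and uniform on $\Omega\times\partial\Omega$. The discrete loss is
\begin{equation*}
\widehat L(u)=\frac{|\Omega|}{n}\sum_{i=1}^n\Big(\frac12|\nabla u|^2+\frac12wu^2-fu\Big)(X_i)+\frac{|\partial\Omega|}{\beta n}\sum_{i=1}^n\Big(\frac12u^2-gu\Big)(X_i').
\end{equation*}

We use the network and the algorithm of \cite{JLW}. Let $\sigma=\tanh$, fix $m_1,m_2\ge1$, and set
\begin{equation*}
f_W(x)=\sum_{s=1}^A\Big[W_s^3\,\sigma\big(W_s^2\,\sigma(W_s^1x+b_s^1)+b_s^2\big)+b_s^3\Big],
\end{equation*}
with $W_s^1\in\R^{m_1\times d}$, $W_s^2\in\R^{m_2\times m_1}$ and $W_s^3\in\R^{1\times m_2}$. The vector $W^3\in\R^{A(m_2+1)}$ of all outer weights and biases starts at zero. The inner parameters start as independent uniform variables on $[-B,B]$, independent of the samples. The iteration is
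\begin{equation*}
W_{k+1}=\operatorname{proj}_{\mathcal C}\big(W_k-\eta\nabla_W\widehat L(f_{W_k})\big),\qquad k=0,\dots,T-1,
\end{equation*}
where
\begin{equation*}
\mathcal C=\big\{W:\|W^3\|_1\le B_{out};\ \|W_s^l-(W_0)_s^l\|_F,\,|b_s^l-(b_0)_s^l|\le\rho,\ l=1,2,\ s\le A\big\}.
\end{equation*}
Here $\|\cdot\|_1$ is the $\ell^1$ norm and $B_{out}\in(0,\infty]$. The inner radius $\rho\in[0,\infty]$ is arbitrary throughout. The choice $B_{out}=\rho=\infty$ is plain gradient descent.

The hyperparameters are deterministic functions of $n$. We always assume that, as $n\to\infty$,
\begin{equation}\label{S}
\begin{gathered}
B\to\infty,\qquad B^2/n\to0,\qquad A\ge n^4,\\
\eta AB^4\to0,\qquad\eta T\le1,\qquad t:=A\eta T\to\infty.
\end{gathered}
\end{equation}
We write $h=A\eta=t/T$. Note that $h\to0$ and $T\to\infty$. Constants $c,C>0$ do not depend on $n$, and $o_P$, $O_P$ refer to convergence and boundedness in probability.

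\section{Preliminaries}

\subsection{Least Squares Form of the Energy}

Let $\mathcal E=L^2(\Omega\times\partial\Omega;\R^{d+2})$ with respect to the uniform probability measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for its inner product and norm, and $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for their empirical versions. For $z=(x,x')$ define
\begin{align*}
Ju(z)&=\Big(\sqrt{|\Omega|}\,\nabla u(x),\ \sqrt{|\Omega|w(x)}\,u(x),\ \sqrt{|\partial\Omega|/\beta}\,u(x')\Big),\\
y(z)&=\Big(0,\ \sqrt{|\Omega|/w(x)}\,f(x),\ \sqrt{|\partial\Omega|/\beta}\,g(x')\Big).
\end{align*}
Then
\begin{equation}\label{LS}
L(u)=\tfrac12\|Ju-y\|^2-\tfrac12\|y\|^2,\qquad\widehat L(u)=\tfrac12\|Ju-y\|_n^2-\tfrac12\|y\|_n^2.
\end{equation}
By the trace theorem $\|Ju\|$ is equivalent to $\|u\|_{H^1(\Omega)}$, so $V=JH^1(\Omega)$ is closed in $\mathcal E$. Let $\Pi$ be the orthogonal projection onto $V^\perp$. By \eqref{LS}, $Ju_R=y-\Pi y$.

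\subsection{The Creep System}

Let $\xi$ be uniform on $[-1,1]^d$ and let $\lambda_1,\dots,\lambda_{m_1}$ be independent and uniform on $[-1,1]$. Define
\begin{equation}\label{M}
\begin{aligned}
M(x)&=\kappa\,\E\big[\xi\xi^T\mathbf 1_{\{|\xi\cdot x|<1\}}\big],\\
\kappa&=\frac{|\Omega|m_1m_2}{3}\int_{-1}^1(1-s^2)\,\E\big[\lambda_1^2\mathbf 1_{\{|s\lambda_1+\lambda_2+\dots+\lambda_{m_1}|<1\}}\big]ds.
\end{aligned}
\end{equation}
Since $|\xi\cdot x|<1$ whenever $|\xi|_\infty<1/d$, we have $cI\le M(x)\le CI$ on $\Omega$. Let $\sM(z)=\operatorname{diag}(M(x),0,0)$, which acts on $\mathcal E$ by multiplication. Then $\cT=\Pi\sM\Pi$ is a bounded nonnegative self-adjoint operator on $V^\perp$.

\begin{definition}[creep system]
A solution of the creep system is a continuous map $(U,P):[0,\infty)\to H^1(\Omega)\times L^2(\Omega;\R^d)$ such that, for all $\tau\ge0$ and $v\in H^1(\Omega)$,
\begin{gather}
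\int_\Omega\big(P(\tau)\cdot\nabla v+(wU(\tau)-f)v\big)dx+\frac1\beta\int_{\partial\Omega}(U(\tau)-g)v\,ds=0,\label{equil}\\
\nabla U(\tau)=P(\tau)+M\int_0^\tau P(s)\,ds.\label{maxwell}
\end{gather}
\end{definition}

\begin{proposition}\label{creep}
The creep system has a unique solution. It is given by
\begin{equation}\label{formula}
R(\tau)=-e^{-\tau\cT}\Pi y,\qquad JU(\tau)=y+R(\tau)+\sM\int_0^\tau R(s)\,ds,
\end{equation}
where $\sqrt{|\Omega|}\,P$ consists of the first $d$ components of $R$. Moreover:
\begin{enumerate}[label=(\arabic*)]
\item $U(0)=u_R$. As $\tau\to\infty$, $\|R(\tau)\|\to0$ and $U(\tau)\to f/w$ in $L^2(\Omega)$.
\item If $u_R$ is not constant, then $\|R(\tau)\|$ is strictly decreasing and
\[c\min\{\tau,1\}\le\|U(\tau)-u_R\|_{H^1(\Omega)}\le C\tau.\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathcal E_0\subset\mathcal E$ consist of the functions whose first $d+1$ components depend only on $x$, and whose last component depends only on $x'$ and vanishes if $\beta=\infty$. This closed subspace contains $V$ and $y$, and it is invariant under $\Pi$ and $\sM$.

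Given $(U,P)$, define $R$ by replacing the first $d$ components of $JU-y$ with $\sqrt{|\Omega|}P$. Then \eqref{equil} says that $R\in V^\perp$, and \eqref{maxwell} is the second identity in \eqref{formula}. Applying $\Pi$ to that identity gives $R(\tau)+\cT\int_0^\tau R=-\Pi y$, whose only solution is $-e^{-\tau\cT}\Pi y$. Conversely, this $R$ lies in $\mathcal E_0\cap V^\perp$ and makes $y+R+\sM\int_0^\tau R$ an element of $V$, so it defines a solution. At $\tau=0$ we get $JU(0)=y-\Pi y=Ju_R$.

Suppose $r\in\mathcal E_0\cap V^\perp$ and $\cT r=0$. Then $\langle\sM r,r\rangle=0$, so the first $d$ components of $r$ vanish. Using $\langle r,Jv\rangle=0$, first for $v\in C_c^\infty(\Omega)$ and then for all $v$, we obtain $r=0$. Hence the spectral measure $\mu$ of $\cT$ at $\Pi y$ has no atom at $0$, and
\[\|R(\tau)\|^2=\int e^{-2\tau s}\,d\mu(s)\to0.\]
Component $d+1$ of $R$ is $\sqrt{|\Omega|w}\,(U-f/w)$, so (1) follows.

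If $u_R$ is not constant, then $\Pi y=y-Ju_R\ne0$, so $\mu\ne0$ and $\|R\|$ is strictly decreasing. Since $\sM y=0$,
\[\langle J(U(\tau)-u_R),y\rangle=\langle R(\tau)-R(0),y\rangle=\int(1-e^{-\tau s})\,d\mu(s)\ge c\min\{\tau,1\}.\]
This gives the lower bound. The upper bound is immediate from \eqref{formula}.
\end{proof}

\begin{remark}
Let $w=1$, $\beta=\infty$ and $\Omega\subset\{x_1+\dots+x_d<1\}$, so that $M=\frac\kappa3I$. If $(\mu_j,e_j)$ are the Neumann eigenpairs of $-\Delta$, then
\[U(\tau)=\sum_j\Big(1-\frac{\mu_j}{1+\mu_j}\,e^{-\frac{\kappa\tau}{3(1+\mu_j)}}\Big)(f,e_j)_{L^2(\Omega)}\,e_j.\]
Thus $U$ solves the pseudo-parabolic equation $(1-\Delta)\partial_\tau U=\frac\kappa3(f-U)$.
\end{remark}

\subsection{Concentration Inequalities}

In the next two lemmas, $X$ is uniform on $\Omega$.

\begin{lemma}\label{chernoff}
Let $e_1,\dots,e_N$ be orthonormal for the law of $X$, with $\sum_je_j^2\le\Lambda$. With probability at least $1-Ne^{-n/(8\Lambda)}$, every $p$ in their span satisfies $\frac1n\sum_ip(X_i)^2\ge\frac12\E p(X)^2$.
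\end{lemma}
\begin{proof}
Apply the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp} to the empirical Gram matrix.
\end{proof}

\begin{lemma}\label{ulln}
Let $\mathcal G$ be a class of continuous functions bounded by $1$ that has a $1/n$-net of size $N$ in the supremum norm. Let $\mathcal G_r$ be the set of its linear combinations with coefficients of $\ell^1$ norm at most $r$. For $\psi\in L^2(\Omega)$,
\[\E\sup_{u\in\mathcal G_r}\Big|\frac1n\sum_i|u-\psi|(X_i)-\E|u-\psi|(X)\Big|\le C\,\frac{r\sqrt{\ln(2N)}+\|\psi\|_{L^2(\Omega)}}{\sqrt n}.\]
\end{lemma}
\begin{proof}
Apply symmetrization and contraction \cite[Theorem 4.12]{LT} to $|u-\psi|-|\psi|$, and a variance bound to $|\psi|$. The Rademacher average of $\mathcal G_r$ is $r$ times that of $\pm\mathcal G$. By Massart's finite class bound, the latter is at most $1/n+\sqrt{2\ln(2N)/n}$.
\end{proof}

\subsection{Miscellaneous}

By a \emph{neuron} we mean one component of $\sigma(W_s^2\sigma(W_s^1x+b_s^1)+b_s^2)$.

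\begin{lemma}\label{deriv}
Let $B\ge1$ and let $\phi$ be a neuron whose parameters $\vartheta$ are bounded by $2B$. On $[0,1]^d$ we have $|\partial_x^\alpha\partial_\vartheta^{\alpha'}\phi|\le C(\alpha,\alpha')B^{2|\alpha|+|\alpha'|}$.
\end{lemma}
\begin{proof}
Every derivative is a polynomial in $x$, in $\vartheta$ and in the derivatives of $\sigma$ at the pre-activations, and the latter are bounded. Differentiation in $x$ raises the degree in $\vartheta$ by at most two. Differentiation in $\vartheta$ raises it by at most one.
\end{proof}

At initialization, every neuron has the law of
\begin{equation}\label{neuron}
\phi(x)=\Phi(\Xi x+b),\qquad\Phi(\ell)=\sigma\Big(B\Big(\lambda_0+\sum_{j=1}^{m_1}\lambda_j\sigma(B\ell_j)\Big)\Big),
\end{equation}
where $\Xi$ has rows $\xi_1,\dots,\xi_{m_1}$ and all entries of $\Xi,b,\lambda$ are independent and uniform on $[-1,1]$.

\section{Error Decomposition}

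We compare PGD with a model in which the inner parameters are frozen. Let $\phi_p$, $1\le p\le A(m_2+1)$, list the initial neurons together with $A$ copies of the constant $1$. Define
\[u_a=A^{-1/2}\sum_pa_p\phi_p,\]
and let $F(z)$ be the matrix with $d+2$ rows for which $F(z)a=Ju_a(z)$. By Lemma \ref{deriv}, $\|F(z)\|_F\le CB^2$. Write $F_i=F(Z_i)$ and $y_i=y(Z_i)$. In the variable $a=\sqrt A\,W^3$, gradient descent on the outer layer reads
\begin{equation}\label{frozen}
a_0=0,\qquad a_{k+1}=a_k-\frac hn\sum_{i=1}^nF_i^T(F_ia_k-y_i).
\end{equation}

To evaluate $u_{a_T}$ away from the samples, we draw one more independent point $Z_0$. Let $a_k^+$ be defined by \eqref{frozen} with the sum extended to $i=0$, keeping the factor $h/n$. Set
\begin{gather*}
r_k=F_0a_k^+-y_0,\qquad H_0=\frac tn\sum_{i=1}^nF_i^TF_i,\\
\Gamma_k=\frac tnF_0(I-H_0/T)^{T-1-k}F_0^T.
\end{gather*}

\begin{lemma}\label{decomp}
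For every $\tau\ge0$,
\begin{align*}
(Jf_{W_T}-JU(\tau))(Z_0)={}&(Jf_{W_T}-Ju_{a_T})(Z_0)+\big[r_T-R(\tau)(Z_0)\big]\\
&+\int_0^1\big[\Gamma_{\lfloor\theta T\rfloor}r_{\lfloor\theta T\rfloor}-\tau\sM(Z_0)R(\theta\tau)(Z_0)\big]d\theta.
\end{align*}
\end{lemma}
\begin{remark}
The first term is the optimization error caused by the motion of the inner layers. The second concerns the residual at a training point, and its limit is determined with the help of an approximation result. In the third, $\Gamma_kr_k$ measures the difference between a training point and a fresh point. This generalization gap does not tend to zero when $\tau>0$. It produces the memory term in \eqref{maxwell}.
\end{remark}
\begin{proof}
Subtracting the two recursions gives
\[a_{k+1}-a_{k+1}^+=(I-H_0/T)(a_k-a_k^+)+\frac hnF_0^Tr_k.\]
We solve this recursion and multiply by $F_0$ to obtain $Ju_{a_T}(Z_0)=y_0+r_T+\frac1T\sum_{k<T}\Gamma_kr_k$. Now subtract \eqref{formula}.
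\end{proof}

\section{Approximation Error}

The neurons tend to discontinuous functions as $B\to\infty$. We show that suitable averages of them still approximate in $H^1$, with coefficients that are bounded independently of $B$.

\begin{proposition}\label{app}
For every $v\in H^1(\Omega)$,
\[\mathcal A_n(v):=\inf_a\big(\|u_a-v\|_{H^1(\Omega)}+|a|/\sqrt t\big)\to0\quad\text{in probability}.\]
\end{proposition}
\begin{proof}
$\mathcal A_n$ is a seminorm bounded by the $H^1$ norm. So the functions $v$ for which the claim holds form a closed subspace $\mathcal V$ of $H^1(\Omega)$. It suffices to show that $\mathcal V$ contains all monomials.

Take $\psi\in C_c^\infty((-1,1)^d)$ and $\omega,\omega_0\in C_c^\infty((-1,1))$ with $\E\omega_0(b_1)=1$. In the notation of \eqref{neuron}, let
\[\chi=\lambda_1\psi(\xi_1)\omega(b_1)\prod_{j\ge2}\omega_0(b_j),\qquad v_B(x)=\E[\chi\phi(x)].\]
In the integral over $b$, the substitution $\ell=\Xi x+b$ moves all dependence on $x$ into $\omega$ and $\omega_0$. Since $|\Phi|\le1$, the functions $v_B$ are bounded in $C^2(\bar\Omega)$ uniformly in $B$.

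For fixed $x$, almost surely $\phi(x)\to\sgn(\lambda_0+\sum_j\lambda_j\sgn\ell_j)$ as $B\to\infty$. By the symmetry of the $\lambda_j$,
\[v_B(x)\to v_\infty(x):=\gamma\,\E[\psi(\xi_1)S(\xi_1\cdot x)],\]
where
\[S(r)=\E[\omega(b_1)\sgn(r+b_1)],\qquad\gamma=\E\Big[\lambda_1\sgn\sum_{j=0}^{m_1}\lambda_j\Big]=\frac{\E|\sum_{j=0}^{m_1}\lambda_j|}{m_1+1}>0.\]
By the Arzel\`a--Ascoli theorem the convergence holds in $C^1(\bar\Omega)$.

Give the first neuron of each subnetwork the coefficient $A^{-1/2}\chi$, evaluated at its own parameters, and set all other coefficients to zero. Then $|a|\le\sup|\chi|$, and $u_a$ is an average of $A$ independent copies of $\chi\phi$. Hence $\E\|u_a-v_B\|_{H^1(\Omega)}^2\le CB^4/A\to0$. As $t\to\infty$, we conclude that $v_\infty\in\mathcal V$.

Finally, take $\psi=2^d(-1)^{|\alpha|}\partial^\alpha\psi_\epsilon$, where $\psi_\epsilon$ is a mollifier. Integration by parts gives
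\[v_\infty(x)=\gamma x^\alpha\int\psi_\epsilon(\xi)S^{(|\alpha|)}(\xi\cdot x)\,d\xi,\]
which tends to $\gamma S^{(|\alpha|)}(0)x^\alpha$ in $C^1(\bar\Omega)$ as $\epsilon\to0$. Since $S'(r)=\omega(-r)$ and $S(0)=\E[\omega(b_1)\sgn b_1]$, we can choose $\omega$ with $S^{(|\alpha|)}(0)\ne0$.
\end{proof}

\section{Generalization Error}

In this section we find the limit of the frozen model. We begin with the size of the gradient of a random neuron.

\begin{lemma}\label{diag}
The matrices $M_B(x)=|\Omega|m_2B^{-2}\,\E[\nabla\phi(x)\nabla\phi(x)^T]$ are bounded uniformly in $x\in\Omega$ and $B\ge1$. For every $x$, $M_B(x)\to M(x)$ as $B\to\infty$.
\end{lemma}
\begin{proof}
Let
\[\omega_B(r)=B\,\E\big[\sigma'(B(\lambda_0+r))^2\big]=\frac12\int_{B(r-1)}^{B(r+1)}\sigma'(s)^2ds.\]
Since $\int_\R(\sigma')^2=4/3$, we have $0\le\omega_B\le2/3$. Also $\omega_B(r_B)\to\frac23\mathbf 1_{\{|r|<1\}}$ whenever $r_B\to r\neq\pm1$. With $\ell=\Xi x+b$, the chain rule and integration over $\lambda_0$ give
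\[B^{-2}\E[\nabla\phi\nabla\phi^T]=\sum_{i,j=1}^{m_1}B\,\E\Big[\omega_B\Big(\sum_{l\ge1}\lambda_l\sigma(B\ell_l)\Big)\lambda_i\lambda_j\sigma'(B\ell_i)\sigma'(B\ell_j)\xi_i\xi_j^T\Big].\]
The mean of $\sigma'(B\ell_j)$ over $b_j$ is at most $1/B$, so the terms with $i\ne j$ are $O(1/B)$. The $m_1$ terms with $i=j$ are equal. In the first one we replace $b_1$ by the variable $s=\sigma(B\ell_1)$ and use $\sigma'=1-\sigma^2$. That term becomes
\[\frac12\E\Big[\lambda_1^2\xi_1\xi_1^T\int_{\sigma(B(\xi_1\cdot x-1))}^{\sigma(B(\xi_1\cdot x+1))}(1-s^2)\,\omega_B\Big(\lambda_1s+\sum_{l\ge2}\lambda_l\sigma(B\ell_l)\Big)ds\Big],\]
which is uniformly bounded. The interval of integration tends to $(-1,1)$ if $|\xi_1\cdot x|<1$, and shrinks to a point if $|\xi_1\cdot x|>1$. Also $\sigma(B\ell_l)\to\sgn\ell_l$, and these signs can be absorbed into the $\lambda_l$. Dominated convergence gives \eqref{M}.
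\end{proof}

The next lemma shows that this gradient is spread over at least about $B^{2d}$ directions. It is the source of the exponent $1/(2d)$.

\begin{lemma}\label{spread}
For every $B$ and every orthonormal family $\psi_1,\dots,\psi_N$ in $L^2(\Omega;\R^d)$,
\[\sum_{i=1}^N\E\,(\nabla\phi,\psi_i)_{L^2(\Omega)}^2\le C(d,m_1)N^{1/d}.\]
\end{lemma}
\begin{proof}
Condition on $\lambda$. Let $G_j$ be $\partial_j\Phi$ multiplied by the indicator of $[-d-1,d+1]^{m_1}$. Then $\nabla\phi(x)=\sum_j\xi_jG_j(\Xi x+b)$ on $\Omega$. Since $\Phi$ is monotone in $\ell_j$ and $|\Phi|\le1$, we have $\int|G_j|\,d\ell_j\le2$. So the Fourier transform of $G_j$ in the variable $\ell_j$ alone is bounded by $2$. Plancherel's identity in the other variables gives
\begin{equation}\label{slice}
\int|\widehat G_j(\zeta)|^2\prod_{l\ne j}d\zeta_l\le C\qquad\text{for every }\zeta_j\in\R.
\end{equation}

For $\Lambda>0$, split $G_j=G_j^-+G_j^+$ into the frequencies $|\zeta_j|\le\Lambda$ and $|\zeta_j|>\Lambda$. Let $\nabla\phi=\Psi^-+\Psi^+$ be the corresponding splitting. Integrating over $b$ first and using \eqref{slice}, we get
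\[\E\|\Psi^-\|_{L^2(\Omega)}^2\le C\sum_j\|G_j^-\|_{L^2(\R^{m_1})}^2\le C\Lambda.\]
For a scalar function $\psi\in L^2(\Omega)$, extended by zero, Plancherel's identity in $b$ gives
\[\int_{\R^{m_1}}\Big|\int\psi(x)G_j^+(\Xi x+b)\,dx\Big|^2db=\int_{|\zeta_j|>\Lambda}|\widehat G_j(\zeta)|^2\,|\widehat\psi(-\Xi^T\zeta)|^2d\zeta.\]
The random vector $\Xi^T\zeta=\sum_l\zeta_l\xi_l$ has density at most $|\zeta_j|^{-d}$ on $\R^d$. By \eqref{slice} and $d\ge2$, the mean of the right-hand side over $\Xi$ is at most
\[C\|\psi\|_{L^2(\Omega)}^2\int_{|\zeta_j|>\Lambda}|\zeta_j|^{-d}d\zeta_j\le C\Lambda^{1-d}\|\psi\|_{L^2(\Omega)}^2.\]
The entries of $\xi_j$ are bounded by $1$. Applying this estimate to the components of $\psi_i$ therefore gives $\E(\Psi^+,\psi_i)^2_{L^2(\Omega)}\le C\Lambda^{1-d}$. With Bessel's inequality for $\Psi^-$, the sum in the statement is at most $C\Lambda+CN\Lambda^{1-d}$. Take $\Lambda=N^{1/d}$.
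\end{proof}

We now pass to finite width. Let $\sM_B=\operatorname{diag}(M_B,0,0)$ and
\[\Theta_n=\sup_Q\E_Z\|F(Z)Q\|_F^2,\]
where $Z$ is uniform on $\Omega\times\partial\Omega$ and $Q$ ranges over the orthogonal projections of rank at most $(d+2)n$.

\begin{proposition}\label{width}
We have $\sup_z\|B^{-2}F(z)F(z)^T-\sM_B(z)\|_{op}=o_P(1)$ and $\Theta_n=O_P(B^2)$. If $B^{2d}/n\to\infty$, then $\Theta_n=o_P(B^2)$.
\end{proposition}
\begin{proof}
The upper left $d\times d$ block of $B^{-2}FF^T$ is an average of $A$ independent functions of $x$ with mean $M_B$. By Lemma \ref{deriv} they are bounded by $CB^2$ and are $CB^4$-Lipschitz. By Hoeffding's inequality, a deviation larger than $\epsilon$ somewhere on a $B^{-5}$-net has probability at most $CB^{5d}e^{-c\epsilon^2A/B^4}\to0$. The last two diagonal entries are $O(B^{-2})$, and the remaining entries are controlled by the Cauchy--Schwarz inequality. This proves the first claim, which implies the second.

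The last two rows of $F$ contribute at most $C$ to $\Theta_n$. By Ky Fan's maximum principle, the first $d$ rows contribute at most the sum of the $(d+2)n$ largest eigenvalues of the Gram matrix $A^{-1}((\nabla\phi_p,\nabla\phi_{p'})_{L^2(\Omega)})_{p,p'}$. Its nonzero eigenvalues are those of the operator
\[\Sigma=A^{-1}\sum_p\nabla\phi_p\otimes\nabla\phi_p\qquad\text{on }L^2(\Omega;\R^d).\]
We have $\E\Sigma=m_2\E[\nabla\phi\otimes\nabla\phi]$ and, in the Hilbert--Schmidt norm, $\E\|\Sigma-\E\Sigma\|_{HS}^2\le CB^8/A$. By Lemma \ref{spread} and the Cauchy--Schwarz inequality,
\[\Theta_n\le Cn^{1/d}+C\sqrt n\,\|\Sigma-\E\Sigma\|_{HS}=Cn^{1/d}+O_P(B^4n^{-3/2}).\]
This is $o_P(B^2)$ when $B^{2d}/n\to\infty$.
\end{proof}

\begin{theorem}\label{gen}
Let $tB^2/n\to\tau\in[0,\infty)$. If $\tau>0$, assume also that $B^{2d}/n\to\infty$. Then, in probability,
\[\|Ju_{a_T}-y-R(\tau)\|_n\to0,\qquad\|Ju_{a_T}-JU(\tau)\|\to0.\]
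\end{theorem}
\begin{proof}
By Propositions \ref{app} and \ref{width} and Lemma \ref{diag}, every subsequence has a further subsequence along which, almost surely,
\begin{equation}\label{hyp}
\begin{gathered}
\tfrac tnFF^T\to\tau\sM\ \text{ pointwise and boundedly},\qquad\tfrac tn\Theta_n\to0,\\
\mathcal A_n(v)\to0\quad\text{for all }v\in H^1(\Omega).
\end{gathered}
\end{equation}
(For the last property it is enough to use a countable dense set of $v$.) We may therefore fix initializations that satisfy \eqref{hyp} and prove convergence in mean square over the samples.

Let $\cI$ be either $\{1,\dots,n\}$ or $\{0,\dots,n\}$. Give $(\R^{d+2})^{\cI}$ the inner product $\langle q,q'\rangle_\cI=\frac1n\sum_{i\in\cI}q_i\cdot q_i'$, and identify elements of $\mathcal E$ with their values at the samples. Define
\[\widehat Fa=(F_ia)_{i\in\cI},\qquad K=t\widehat F\widehat F^*,\qquad H_i=\frac tn\sum_{j\in\cI\setminus\{i\}}F_j^TF_j.\]
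Since $hB^4\to0$, the spectra of $K$ and $H_i$ lie in $[0,T]$ for large $n$.

\emph{Step 1: the response of a sample to itself.} Let $Q_i$ be the projection onto the range of $H_i$. It has rank at most $(d+2)n$ and is independent of $Z_i$. If $\varphi:[0,T]\to[0,1]$ and $\varphi(0)=1$, then $0\le I-\varphi(H_i)\le Q_i$. Hence
\begin{equation}\label{self}
\Big\|\frac tnF_i\varphi(H_i)F_i^T-\tau\sM(Z_i)\Big\|_{op}\le\delta_i,
\end{equation}
where
\[\delta_i=\Big\|\frac tnF_iF_i^T-\tau\sM(Z_i)\Big\|_{op}+\frac tn\|F_iQ_i\|_F^2.\]
By \eqref{hyp}, $\delta_i\le C$ and $\E\delta_i\to0$. Truncating $\psi$, we deduce that
\begin{equation}\label{delta}
\E\big[\delta_i^2|\psi(Z_i)|^2\big]\to0\qquad\text{for every }\psi\in\mathcal E.
\end{equation}

\emph{Step 2: resolvents.} Fix $s>0$, and let $q=(I+sK)^{-1}y$ and $\hat a=st\widehat F^*q$. Then
\[q=y-\widehat F\hat a,\qquad\|q\|_\cI\le\|y\|_\cI,\qquad|\hat a|^2=st\langle sKq,q\rangle_\cI\le st\|y\|_\cI^2.\]
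By exchangeability $\E|q_1|^2\le\|y\|^2$, so $\bar q(z)=\E[q_1\mid Z_1=z]$ is bounded in $\mathcal E$. Also $\E\langle\psi,q\rangle_\cI=\frac{|\cI|}n\langle\psi,\bar q\rangle$ for $\psi\in\mathcal E$. Let $q_\infty$ be any weak limit point of $\bar q$.

Given $v\in H^1(\Omega)$, use \eqref{hyp} to choose deterministic vectors $a^v$ with $Fa^v\to Jv$ in $\mathcal E$ and $|a^v|=o(\sqrt t)$. Then
\[\frac{|\cI|}n\langle Fa^v,\bar q\rangle=\E\langle\widehat Fa^v,q\rangle_\cI=\frac{\E[a^v\cdot\hat a]}{st}\to0.\]
Hence $q_\infty\in V^\perp$.

Next, the definition of $\hat a$ gives
\[(I+sH_1)\hat a=\frac{st}n\sum_{j\in\cI\setminus\{1\}}F_j^Ty_j+\frac{st}nF_1^Tq_1.\]
So $\hat a=a'+\frac{st}n(I+sH_1)^{-1}F_1^Tq_1$ with $a'$ independent of $Z_1$, and therefore
\[y_1-F_1a'=q_1+\frac{st}nF_1(I+sH_1)^{-1}F_1^Tq_1.\]
Multiply by $\psi(Z_1)$ with $\psi\in V^\perp$ and take expectations. The term containing $a'$ vanishes, because $Fa'\in V$. By \eqref{self}, \eqref{delta} and the Cauchy--Schwarz inequality,
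\[\langle\psi,y\rangle=\langle\psi,(I+s\tau\sM)\bar q\rangle+o(1).\]
Thus $q_\infty=(I+s\tau\cT)^{-1}\Pi y$. Since the limit point is unique, we have shown that
\begin{equation}\label{weak}
\E\langle\psi,\varphi(K)y\rangle_\cI\to\langle\psi,\varphi(\tau\cT)\Pi y\rangle\qquad\text{for all }\psi\in\mathcal E
\end{equation}
when $\varphi(r)=(1+sr)^{-1}$.

\emph{Step 3: the residual at the samples.} By partial fractions, the closed linear span of the functions $(1+sr)^{-1}$, $s>0$, is a subalgebra of $C_0([0,\infty))$. By the Stone--Weierstrass theorem it is the whole space. Both sides of \eqref{weak} are bounded by $2\sup|\varphi|\,\|\psi\|\|y\|$, so \eqref{weak} holds for every $\varphi\in C_0([0,\infty))$. Taking $\psi=\varphi(\tau\cT)\Pi y$, we get
\[\E\|\varphi(K)y-\psi\|_\cI^2=\E\langle y,\varphi^2(K)y\rangle_\cI-2\E\langle\psi,\varphi(K)y\rangle_\cI+\E\|\psi\|_\cI^2\to0,\]
because each of the three expectations tends to $\|\psi\|^2$.

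The residual vector of gradient descent on the samples $\cI$ after $k$ steps is $-(I-K/T)^ky$. For $\theta\in(0,1]$, the difference $(1-r/T)^{\lfloor\theta T\rfloor}-e^{-\theta r}$ tends to zero uniformly for $r\in[0,T]$. Hence
\begin{equation}\label{onsample}
\E\big\|(I-K/T)^{\lfloor\theta T\rfloor}y+R(\theta\tau)\big\|_\cI^2\to0.
\end{equation}
For $\theta=1$ and $\cI=\{1,\dots,n\}$ this is the first assertion.

\emph{Step 4: a fresh point.} Take $\cI=\{0,\dots,n\}$ and $k=\lfloor\theta T\rfloor$. By \eqref{onsample} and exchangeability, $\E|r_k-R(\theta\tau)(Z_0)|^2\to0$ for each $\theta\in(0,1]$, and $\E|r_k|^2\le\|y\|^2$. For $\theta<1$, \eqref{self} gives
\[|\Gamma_kr_k-\tau\sM(Z_0)R(\theta\tau)(Z_0)|\le C|r_k-R(\theta\tau)(Z_0)|+\delta_0|R(\theta\tau)(Z_0)|.\]
In mean square the right-hand side is uniformly bounded, and by \eqref{delta} it tends to zero for each $\theta\in(0,1)$. By Minkowski's inequality and dominated convergence, the last two terms in Lemma \ref{decomp} tend to zero in mean square. Their sum is $(Ju_{a_T}-JU(\tau))(Z_0)$. Since $Z_0$ is independent of $a_T$, this is the second assertion.
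\end{proof}

\begin{remark}
If $\sM$ were a constant multiple of the identity, \eqref{formula} would give $JU(\tau)=y-\Pi y$ for all $\tau$, and overfitting would be benign. Creep occurs because a sample can cheaply change the gradient of the network at its own location, but not the value.
\end{remark}

\section{Optimization Error}

We now compare the actual iteration with the frozen one. In this section we work on the event $\|y\|_n\le\|y\|+1$, whose probability tends to one, and we take $n$ large.

\begin{lemma}\label{descent}
The sequence $\widehat L(f_{W_k})$, $k\le T$, is nonincreasing, and $|W_k-W_0|\le\sqrt{k\eta}\,\|y\|_n$. In particular, all inner parameters are bounded by $2B$, and $\|(W_k)^3\|_1\le\min\{C\sqrt t,B_{out}\}$.
\end{lemma}
\begin{proof}
Consider the ball $|W-W_0|\le\|y\|+2$. On it, by Lemma \ref{deriv}, the derivative of $Jf_W(z)$ in an outer parameter is $O(B^2)$, and its derivative in an inner parameter of subnetwork $s$ is $O(B^3|W_s^3|)$. Thus $Jf_W(z)$ and its gradient in $W$ have norm at most $C\sqrt AB^2$. Its Hessian is block diagonal over the subnetworks and has norm at most $CB^4$. By \eqref{LS} and \eqref{S}, the Hessian of $\widehat L(f_W)$ has norm at most
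\[C(AB^4+\sqrt AB^6)\le CAB^4\le1/\eta.\]
Also $\eta|\nabla_W\widehat L(f_W)|\le C\eta AB^4\le1$ on the ball.

We argue by induction. If $|W_k-W_0|\le\sqrt{k\eta}\|y\|_n\le\|y\|+1$, then $W_{k+1}$ lies in the ball, since $W_k\in\mathcal C$ and projection is nonexpansive. The variational inequality for the projection gives
\[\nabla_W\widehat L(f_{W_k})\cdot(W_{k+1}-W_k)\le-|W_{k+1}-W_k|^2/\eta.\]
By Taylor's formula,
\[\widehat L(f_{W_{k+1}})\le\widehat L(f_{W_k})-\frac1{2\eta}|W_{k+1}-W_k|^2.\]
As $\widehat L(f_{W_0})=0$ and $\widehat L\ge-\frac12\|y\|_n^2$, summation gives $\sum_{j\le k}|W_{j+1}-W_j|^2\le\eta\|y\|_n^2$. The Cauchy--Schwarz inequality completes the induction. The last claim follows from $\|W^3\|_1\le C\sqrt A\,|W^3|$.
\end{proof}

\begin{theorem}\label{opt}
If $B_{out}/\sqrt t\to\infty$, then
\[\sup_z|Jf_{W_T}(z)-Ju_{a_T}(z)|\le Ct^2B^7/A.\]
\end{theorem}
\begin{proof}
Let $\tilde a_k=\sqrt A\,(W_k)^3$, and let $F^{(k)}$ be defined like $F$ with the inner parameters of $W_k$. Then $Jf_{W_k}=F^{(k)}\tilde a_k$. Write $\varepsilon_k=Jf_{W_k}-y$. By Lemmas \ref{descent} and \ref{deriv},
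\[\|\varepsilon_k\|_n\le C,\qquad|\tilde a_k|\le C\sqrt t,\]
\[\sup_z\|F^{(k)}(z)-F(z)\|_F\le CB^3A^{-1/2}|W_k-W_0|\le\Delta:=CB^3\sqrt t/A.\]

The set $\mathcal C$ is a product, so the projection acts separately on the outer layer. Before projection, the new outer layer has $\ell^1$ norm at most $C\sqrt t+C\eta AB^2<B_{out}$. The outer projection is therefore inactive. With adjoints taken for $\langle\cdot,\cdot\rangle_n$, this means $\tilde a_{k+1}=\tilde a_k-h(F^{(k)})^*\varepsilon_k$. The difference $e_k=\tilde a_k-a_k$ satisfies
\[e_{k+1}=(I-hF^*F)e_k-hF^*(F^{(k)}-F)\tilde a_k-h(F^{(k)}-F)^*\varepsilon_k.\]
Since $\|I-hF^*F\|_{op}\le1$, we get $|e_T|\le Ct\Delta(B^2\sqrt t+1)\le Ct^2B^5/A$. Finally,
\[|Jf_{W_T}(z)-Ju_{a_T}(z)|\le CB^2|e_T|+\Delta|\tilde a_T|\le Ct^2B^7/A.\qedhere\]
\end{proof}

\section{Limit Equation of DRM}

\begin{theorem}\label{main}
Assume \eqref{S}. Let $tB^2/n\to\tau\in[0,\infty)$ and $B_{out}/\sqrt t\to\infty$, where $B_{out}=\infty$ is allowed. If $\tau>0$, assume also that $B^{2d}/n\to\infty$. Let $(U,P)$ solve the creep system \eqref{equil}, \eqref{maxwell}. Then, in probability:
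\begin{enumerate}[label=(\arabic*)]
\item $\|f_{W_T}-U(\tau)\|_{H^1(\Omega)}\to0$;
\item $\frac1n\sum_{i=1}^n|\nabla f_{W_T}(X_i)-P(\tau)(X_i)|^2\to0$;
\item $\widehat L(f_{W_T})\to L(u_R)-\frac12\big(\|R(0)\|^2-\|R(\tau)\|^2\big)$.
\end{enumerate}
Suppose that $u_R$ is not constant. Then $f_{W_T}\to u_R$ in $H^1(\Omega)$ if and only if $\tau=0$. For $\tau>0$ the limiting error lies between $c\min\{\tau,1\}$ and $C\tau$, and the limiting training loss is strictly below $\min L$.
\end{theorem}
\begin{proof}
Since $t=O(n/B^2)$ and $A\ge n^4$, the bound in Theorem \ref{opt} is $O(B^3/n^2)=o(1)$. So both limits in Theorem \ref{gen} hold with $f_{W_T}$ in place of $u_{a_T}$. The second limit is (1), and the first $d$ components of the first limit give (2). By the law of large numbers, the first limit also gives $\|Jf_{W_T}-y\|_n\to\|R(\tau)\|$. Together with \eqref{LS} and $R(0)=Ju_R-y$, this is (3). The remaining claims follow from Proposition \ref{creep}.
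\end{proof}

The next theorem concerns much longer training, up to the horizon $\eta T=1$ used in \cite{JLW}. Its second part shows that the exponent in the condition $B\gg n^{1/(2d)}$ cannot be lowered.

\begin{theorem}\label{long}
Assume \eqref{S} and let $t_*=\min\{t,B_{out}^2\}$.
\begin{enumerate}[label=(\arabic*)]
\item If $B^{2d}/n\to\infty$, $t_*B^2/n\to\infty$ and $t_*\ln n/n\to0$, then $\|f_{W_T}-f/w\|_{L^1(\Omega)}\to0$ in probability.
\item If $B^{2d}\le n^{1-\epsilon}$ and $A\le n^{D}$ for some fixed $\epsilon\in(0,1)$ and $D$, and if $t_*\to\infty$, then $\|f_{W_T}-u_R\|_{H^1(\Omega)}\to0$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Fix $\tau>0$ and let $T'=\lfloor\tau n/(hB^2)\rfloor$. Then $hT'\to\infty$ and $hT'/t_*\to0$. So $T'\le T$ for large $n$, and Theorem \ref{main} applies at step $T'$. Since the loss is nonincreasing,
\[\|Jf_{W_T}-y\|_n\le\|R(\tau)\|+o_P(1).\]
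As $\tau$ is arbitrary, Proposition \ref{creep} gives $\|Jf_{W_T}-y\|_n=o_P(1)$. In particular $\frac1n\sum_i|f_{W_T}-f/w|(X_i)=o_P(1)$.

Let $\mathcal G$ consist of the constant $1$ and the neurons with parameters bounded by $2B$. By Lemma \ref{deriv} it has a $1/n$-net of size at most $n^C$. By Lemma \ref{descent}, with probability tending to one, $f_{W_T}\in\mathcal G_r$ with $r=C\sqrt{t_*}$. Lemma \ref{ulln} finishes the proof.

(2) Choose $T'\le T$ with $hT'\to\infty$ and $hT'=o(\min\{t_*,n/B^2\})$. Theorem \ref{main} with $\tau=0$ and monotonicity of the loss give
\begin{equation}\label{lowloss}
\widehat L(f_{W_T})\le L(u_R)+o_P(1).
\end{equation}
Fix $\gamma>0$. Choose a polynomial $v$ and a bounded $\zeta\in\mathcal E$ with
\[\|J(v-u_R)\|\le\gamma,\qquad\|Jv-y-\zeta\|\le\gamma.\]
Let $e=f_{W_T}-v$. We will show that $e$ is resolved by the samples.

Let $\delta=n^{-(1-\epsilon/2)/d}$, and partition $\bar\Omega$ into the nearest-point cells of a maximal $\delta$-separated subset. There are at most $C\delta^{-d}$ cells. Each lies in a ball of radius $\delta$ and, by convexity, contains a ball of radius $c\delta$. Fix an integer $m>d(D+4)/\epsilon$, and let $\mathcal P$ be the space of functions that are polynomials of degree less than $m$ on each cell. By Lemmas \ref{deriv} and \ref{descent} and Taylor's formula, with probability tending to one, $e$ and its first derivatives are uniformly within
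\[C(m,v)\sqrt A\,B^2(\delta B^2)^m\le C(m,v)\,n^{D/2+1-m\epsilon/(2d)}\le1/n\]
of elements of $\mathcal P$.

On each cell, every $p\in\mathcal P$ satisfies $\sup p^2\le C\delta^{-d}\int p^2$. So Lemma \ref{chernoff} applies to $\mathcal P$ with $N,\Lambda\le C\delta^{-d}=Cn^{1-\epsilon/2}$. It gives
\begin{equation}\label{iso}
\|Je\|\le C\|e\|_{H^1(\Omega)}\le C\|Je\|_n+o_P(1),
\end{equation}
with $C$ independent of $\gamma$. Moreover, $Je$ is uniformly within $C/n$ of the deterministic space
\[\mathcal P'=\big\{(p_1(x),\dots,p_d(x),\sqrt{w(x)}\,p_{d+1}(x),p_{d+2}(x')):p_j\in\mathcal P\big\}.\]
Expanding in an orthonormal basis of $\mathcal P'\subset\mathcal E$, we find
\[\E\sup_{p\in\mathcal P',\,\|p\|\le1}|\langle p,\zeta\rangle_n-\langle p,\zeta\rangle|^2\le\sup|\zeta|^2\,\frac{\dim\mathcal P'}n\to0.\]
Also $|\langle Je,\zeta\rangle|\le2\gamma\|Je\|$, because $\zeta$ is within $2\gamma$ of $Ju_R-y\in V^\perp$. Finally, $\|Jv-y-\zeta\|_n\le\gamma+o_P(1)$. These three estimates and \eqref{iso} give
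\[|\langle Je,Jv-y\rangle_n|\le(C\gamma+o_P(1))\|Je\|_n+o_P(1).\]
On the other hand, \eqref{lowloss} and $\widehat L(v)\to L(v)\ge L(u_R)$ give
\[\tfrac12\|Je\|_n^2+\langle Je,Jv-y\rangle_n=\widehat L(f_{W_T})-\widehat L(v)\le o_P(1).\]
Therefore $\|Je\|_n\le C\gamma+o_P(1)$. By \eqref{iso}, $\|f_{W_T}-u_R\|_{H^1(\Omega)}\le C\gamma+o_P(1)$, and $\gamma$ is arbitrary.
\end{proof}

\begin{corollary}
Take the hyperparameters of \cite[Theorem 5]{JLW}, rounded to integers where necessary:
\[B=Cn^{\frac{10d^3}{144d^3+2}},\quad A=n^{\frac{415d^4(d+3)5^{d+2}}{288d^3+4}},\quad\eta\le\frac CA\,n^{-\frac{103d^3}{144d^3+2}},\quad T=\frac1\eta.\]
Keep the inner radius used there, and set $B_{out}=n^{9/20}$. Then, in probability, $f_{W_T}\to u_R$ in $H^1(\Omega)$ if $2\le d\le7$, and $f_{W_T}\to f/w$ in $L^1(\Omega)$ if $d\ge8$.
\end{corollary}
\begin{remark}
This does not conflict with \cite{JLW}. The outer radius there has order $n^{11d^3/(144d^3+2)}$, which is far below the scale $\sqrt n/B$ required in Theorem \ref{long}(1).
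\end{remark}
\begin{proof}
Condition \eqref{S} holds, and $t_*=n^{9/10}$ for large $n$. We have $B^2=C^2n^\alpha$ with $\alpha=20d^3/(144d^3+2)\in(1/8,1/7)$. If $d\le7$, then $d\alpha<1$ and Theorem \ref{long}(2) applies. If $d\ge8$, then $d\alpha>1$ and $9/10+\alpha>1$, so Theorem \ref{long}(1) applies.
\end{proof}

\section{Conclusion}

We have identified the equation that a widely initialized three-layer tanh network solves while it overfits the Ritz energy. Above the scale $B=n^{1/(2d)}$, the elliptic solution is only the initial state of a Maxwell creep process that runs on the time scale $n/B^2$. Polynomially below that scale, the elliptic solution persists for polynomially long training.

Our theorems identify limits and give no rate of convergence in $n$. They do not cover inhomogeneous Neumann data or a penalty parameter $\beta$ that tends to zero with $n$. Two critical cases also remain open. One is $B^{2d}\asymp n$, where neighboring samples interact. The other is $B_{out}\asymp\sqrt n/B$, where the $\ell^1$ projection can become active during the creep.

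\end{document}
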